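# When Is the Min-Cut Attained? An Arithmetic Dichotomy for Deep Convolutional Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The channel numbers of a deep convolutional arithmetic circuit (ConvAC) limit the correlations it can model. Levine, Yakira, Cohen and Shashua bounded its Schmidt rank across any partition of the input by a min-cut. They proved the bound tight when all channel numbers are powers of one integer, and gave numerical evidence that deviations are otherwise rare and small. We determine how far their hypothesis can be relaxed, for broad classes of architectures.

Consider a network with $M$ representation channels, $r$ channels in every hidden layer, and pooling windows of size 2. If $r\le M^2$, or if $M$ and $r$ are powers of one integer, the min-cut is attained for every partition. In every other case, for all but an exponentially small fraction of the partitions of $N$ inputs, the rank is below the min-cut by a factor $e^{\Omega(N)}$, whatever the weights. We prove the corresponding dichotomy for all even window sizes and all nondecreasing channel numbers of moderate growth. We also show that same-channel pooling of size 2 can be exponentially weaker than pooling that mixes channels, although the two have identical min-cuts.

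## 1 Introduction

Choosing the width of each layer of a convolutional network is one way of choosing its inductive bias. For the ConvAC of Cohen et al. (2016), this choice can be studied exactly. The network is described by a tensor. Its ability to correlate two groups of inputs is measured by the rank of the corresponding matricization of that tensor (Cohen and Shashua, 2017).

Levine et al. (2017) represented the ConvAC as a Tensor Network (TN) and bounded this rank by a multiplicative min-cut. For pooling windows of size 2, they proved that the bound is attained if all channel numbers are powers of one integer. For other channel numbers they ran a simulation with 16 inputs. Only 1300 of about 2.3 million configurations missed the bound, and none missed it by more than 10%. They adopted the min-cut as an effective description of the rank, and left the behavior of larger networks open. From the equality of two min-cuts, they also concluded that mixing channels in a window of size 2 would not add expressivity.

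That a TN can miss its min-cut is known. Cui et al. (2016) proved the power-of-an-integer theorem for unconstrained tensors, gave an example with rank 7 and min-cut 8, and noted that parallel copies of an example give an exponential gap. They left open both a necessary and sufficient condition for equality and the typical behavior of large networks with coprime dimensions. Buczyńska (2018) computed the rank on trees of constant bond dimension. Gesmundo et al. (2022) computed it for most dimensions on the bridge graph, which has two internal vertices. Gesmundo et al. (2018) found gaps caused by repeating one tensor around a cycle. Hastings (2017) and Yu (2021) showed that the ratio of rank to min-cut tends to one when the graph is fixed and the dimensions are scaled up. These results do not decide which deep architectures attain their min-cuts, or what happens for a typical partition.

In this work we answer both questions for a broad class of architectures. Each block of inputs has an *imbalance*, the ratio between the costs of attaching it to either side of a cut. If all imbalances are integers or reciprocals of integers, the min-cut is attained. A single fractional imbalance that fits through the later layers has the opposite effect. Repeated pooling turns it into an increasingly dense set of ratios, one of which eventually lands in a short interval where every choice of weights loses rank. A random partition contains linearly many copies of the offending block, and the losses multiply.

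Two ingredients come from earlier work. The short interval lies in the range where Gesmundo et al. (2022) found the bridge graph to be deficient, and our kernel argument there follows Example 3.16 of Cui et al. (2016). The principle that a shrunk subspace causes exponential rank loss in tensor powers appears in Li et al. (2016). We prove the form we need by a weighting argument of the kind used for slice rank (Blasiak et al., 2017). What is new is that depth forces this obstruction to occur, the resulting classification, and the separation of the two pooling schemes.

Sec. 2 sets up the network and its cuts. Sec. 3 states the dichotomy and its implications, sec. 4 treats same-channel pooling, and sec. 5 discusses what remains open. Proofs are in appendix A.

## 2 Preliminaries

### 2.1 Convolutional Arithmetic Circuits as Spaces of Matrices

An *architecture* consists of an even window size $w$, a number $M\ge2$ of representation channels, and channel numbers $r_0,r_1,\ldots\ge2$. We put

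$$c_0=\min(M,r_0),\qquad c_l=\min(r_{l-1},r_l)\quad(l\ge1).$$

The network of depth $L$ has $N=w^L$ inputs. Layer $l<L$ applies a linear map with $r_l$ outputs at each location. It then multiplies the results at $w$ consecutive locations, channel by channel. A final linear map gives the score. Weights at different locations are independent. After reordering the inputs, $w=4$ describes $2\times2$ pooling on images.

A partition of $w^l$ inputs is a word $u\in\{A,B\}^{w^l}$, called a *pattern of level $l$*. Its mirror $\bar u$ exchanges $A$ and $B$. A pattern of level $l+1$ is a concatenation $u_1\cdots u_w$ of $w$ *children* of level $l$.

We matricize each channel with the $A$ inputs as rows and the $B$ inputs as columns. Pooling then becomes a Kronecker product, which leads to the following definition of the *channel spaces* of a pattern.

- A channel space of the letter $A$ is a subspace of $\mathbb R^{M\times1}$ of dimension at most $r_0$. For the letter $B$, use $\mathbb R^{1\times M}$.
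- For $u=u_1\cdots u_w$ of level $l+1$, choose channel spaces $\mathcal U_j$ of the children and matrices $X_{ij}\in\mathcal U_j$. A channel space of $u$ is any subspace of dimension at most $r_{l+1}$ of

$$\operatorname{span}\{X_{i1}\otimes\cdots\otimes X_{iw}:1\le i\le r_l\}.\tag{1}$$

A channel space of level $l$ has dimension at most $c_l$. The matricizations of the weights tensor with respect to $u$ are exactly the elements of channel spaces of $u$. Let $R(u)$ be their maximal rank. Minors are polynomials in the weights, so this rank is attained outside a set of Lebesgue measure zero.

For $w=2$ we also consider *mixing pooling*, in which the channelwise product is replaced by an arbitrary bilinear map. A channel space of level $l+1$ is then any subspace of $\mathcal U_1\otimes\mathcal U_2$ of dimension at most $c_{l+1}$. This is the general Hierarchical Tucker format. We denote its maximal rank by $R^{\rm mix}(u)$, so $R^{\rm mix}\ge R$.

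### 2.2 The Min-Cut

In the TN of a ConvAC, each pooling window is a $\delta$ tensor. Following Levine et al. (2017), a cut pays a factor $M$ for each input edge it crosses. It pays a factor $r_l$ for each $\delta$ tensor of layer $l$ at which it crosses one or more legs. Let $W(u)$ be the least weight of a cut separating $A$ from $B$. For $w=2$ this is the ordinary multiplicative min-cut, because a three-legged tensor can be placed on the side of the majority of its neighbors.

We compute $W$ by the standard dynamic program on a tree (Sankoff, 1975). Let $a(u)$ be the least weight with the top vertex on side $B$, and $b(u)$ the least weight with it on side $A$. Then $W(u)=\min(a(u),b(u))$. The letters $A$ and $B$ have $(a,b)=(M,1)$ and $(1,M)$. At level $l+1$, either all children lie on the side of the top vertex or the $\delta$ tensor is paid for. Hence

$$
\begin{aligned}
a(u)&=\min\Big(\prod_ja(u_j),\ r_l\prod_jW(u_j)\Big),\\
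b(u)&=\min\Big(\prod_jb(u_j),\ r_l\prod_jW(u_j)\Big).
\end{aligned}\tag{2}
$$

The min-cut bound is $R(u)\le W(u)$.

## 3 How the Channel Numbers Decide Whether the Min-Cut Is Attained

We call an architecture **exact** if $R(u)=W(u)$ for every pattern of every level. We call it **exponentially deficient** if there is $\lambda>0$ such that, for all large $L$,

$$R(u)\le e^{-\lambda N}\,W(u)$$

for all but a fraction $e^{-\lambda N}$ of the $2^N$ patterns of level $L$.

### 3.1 The Imbalance of a Pattern

Write $[x]_c=\min(c,\max(1/c,x))$. The *imbalance* of a pattern of level $l$ is

$$\rho(u)=[a(u)/b(u)]_{r_l}.$$

For $u=u_1\cdots u_w$ of level $l+1$, put

$$P=\prod_j\max(\rho(u_j),1),\qquad Q=\prod_j\max(1/\rho(u_j),1).$$

Eq. 2 becomes

$$a(u)=\min(P,r_l)\prod_jW(u_j),\qquad b(u)=\min(Q,r_l)\prod_jW(u_j),\tag{3}$$

and therefore

$$\rho(u)=\left[\frac{\min(P,r_l)}{\min(Q,r_l)}\right]_{r_{l+1}}.\tag{4}$$

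Let $S_l$ be the set of imbalances of level $l$. It is a finite set of rationals, computed from the channel numbers by eq. 4. Its largest element is the *effective channel number* $\hat r_l$, given by

$$\hat r_0=c_0,\qquad \hat r_l=\min(\hat r_{l-1}^{\,w},c_l).$$

An architecture is **integral** if every element greater than 1 of every $S_l$ is an integer. A **surviving fraction** is a non-integer $x>1$ in some $S_k$ such that $x<r_l$ for all $l\ge k$.

For example, take $w=2$ and five channels in every layer. If $M=3$, then $S_l=\{1/5,1,5\}$ for all $l\ge1$. If $M=2$, the elements greater than 1 of $S_1,\ldots,S_4$ are

$$\{4\},\qquad\{4,5\},\qquad\{\tfrac54,4,5\},\qquad\{\tfrac54,\tfrac{25}{16},\tfrac{16}5,4,5\}.$$

The first architecture is integral. The second has the surviving fraction $5/4$.

### 3.2 Bounds on the Entanglement Measure

We begin with a sufficient condition. It is the counterpart for $\delta$ tensors of the integer-flow criterion of Cui et al. (2016, Proposition 3.10).

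**Claim 1.** *Every integral architecture is exact.*

*Proof.* See appendix A.2. ∎

Our main bound is a converse. Say that an architecture has **moderate growth** if $r_l=O(w^{\gamma l})$ for some $\gamma<1/2$. Since $w^l$ is the size of the receptive field, this permits widths that grow exponentially with depth.

**Theorem 2.** *An architecture of moderate growth with a surviving fraction is exponentially deficient. For $w=2$, the same holds with $R^{\rm mix}$ in place of $R$.*

*Proof.* See appendix A.4. ∎

The two results are complementary in each of the following settings. The first includes all nondecreasing channel numbers. The second is the setting of the simulation of Levine et al. (2017).

**Theorem 3.** *Consider an architecture of moderate growth that satisfies at least one of the following:*

*(a) $r_l\ge\min(M^w,r_0,r_1)$ for all $l$;*

*(b) $M=2$ and $w=2$.*

*If it is integral, it is exact. Otherwise it is exponentially deficient.*

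*Proof.* See appendix A.5. ∎

A weaker alternative holds with no assumption on the channel numbers. Once a single partition loses more than the dimension of one edge, almost all large partitions lose exponentially.

**Claim 4.** *For every architecture, either $R(u)\ge W(u)/r_l$ for all $l$ and all patterns $u$ of level $l$, or the architecture is exponentially deficient.*

*Proof.* See appendix A.3. ∎

### 3.3 Implications: Which Channel Numbers Are Exact

Integrality can often be read directly from the channel numbers.

**Corollary 5.** *Assume moderate growth. In each row of the table, the architecture is exact if the condition holds, and exponentially deficient if it fails.*

| Window | Channel numbers | Condition |
|---|---|---|
| $w=2$ | as in theorem 3(a) | $\hat r_1,\hat r_2,\ldots$ are powers of one integer |
| $w\ge4$ | nondecreasing | $\hat r_0,\hat r_1,\ldots$ are powers of one integer |
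| $w=2$ | all equal to $r$ | $r\le M^2$, or $M,r$ are powers of one integer |
| $w\ge4$ | all equal to $r$ | $r\le M$, or $M,r$ are powers of one integer |

*In addition, every architecture with $M\ge r_0\ge r_1\ge\cdots$ is exact.*

*Proof.* See appendix A.5. ∎

For widening networks, the hypothesis of Levine et al. is thus necessary once it is stated in terms of effective channel numbers. For networks that narrow from the representation layer onward, it can be dropped.

As an example, take the "wide-tip" schedule from their experiments and continue it indefinitely in a ConvAC: $M=10$, $w=4$, and channel numbers $r,r,2r,2r,4r,4r,\ldots$ with $r\ge2$. This architecture is exact for $r\in\{2,4,8\}$ and exponentially deficient for every other $r$.

Exponential deficiency constrains all weights, so it applies to trained and to shared weights. It keeps the entanglement entropy at least $\lambda N$ below $\ln W(u)$. It also holds for almost all balanced partitions, which make up a fraction at least $1/(N+1)$ of all partitions.

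## 4 The Cost of Same-Channel Pooling

For $w=2$, same-channel pooling and mixing pooling have the same min-cut. By claim 1, they have the same rank in every integral architecture. In general they do not.

**Theorem 6.** *Let $w=M=2$, $r_0=r_1=r_2=10$, and $r_l=3$ for $l\ge3$. Let $v=A^{11}B^{16}A^5$, and let $n$ be a power of 2. Then*

$$R^{\rm mix}(v^n)=W(v^n)=480^n,\qquad R(v^n)\le2\,(240+96\sqrt6)^n<2\cdot476^n.$$

*Moreover, there is $\lambda>0$ such that, for all large $L$, the inequality $R(u)\le e^{-\lambda N}R^{\rm mix}(u)$ holds for all but a fraction $e^{-\lambda N}$ of the patterns of level $L$.*

*Proof.* See appendix A.6. ∎

The partition $v^n$ consists of alternating stripes of length 16, shifted relative to the pooling windows. Stripes are the partitions that Levine et al. use to describe correlations of a given length.

## 5 Discussion

For the architectures of theorem 3, deviations from the min-cut cannot stay rare and small. Either they never occur, or they become exponentially large on almost every partition. This is consistent with the earlier simulation. For $w=2$ a fraction cannot appear before level 3, which is the last hidden layer of a network with 16 inputs.

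The results are asymptotic. The order $e^{\Omega(N)}$ of the gap is the largest possible, since $W(u)\le M^{N/2}$. However, the rate $\lambda$ that our proof gives for random partitions is very small, and we do not claim a large loss at practical sizes.

Some restriction on growth is needed in theorem 2. Appendix A.5 gives an exact architecture with a surviving fraction and doubly exponential growth. We do not know the critical growth rate. We have also not classified odd windows, or non-integral architectures in which a later narrow layer removes every fraction.

## Appendix A. Deferred Proofs

### A.1 Basic Properties of Channel Spaces and Imbalances

The first lemma is the min-cut bound, in a form that applies to a whole channel space.

**Lemma 7.** *Every channel space $\mathcal U$ of a pattern $u$ can be written as $E\,\mathcal U'F$, with fixed matrices $E,F$ and a space $\mathcal U'\subseteq\mathbb R^{a(u)\times b(u)}$ of the same dimension. In particular, its elements have rank at most $W(u)$. For $w=2$ this also holds with mixing pooling.*

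*Proof.* It suffices to show that the columns of all matrices in $\mathcal U$ span at most $a(u)$ dimensions, and the rows at most $b(u)$. We can then pass to bases of these spans and pad with zeros. We use induction on the level and treat columns, the argument for rows being the same. Level 0 is immediate.

At level $l+1$, the column span lies in the tensor product of the children's column spans. Its dimension is therefore at most $\prod_ja(u_j)$. Each of the $r_l$ products in eq. 1 has rank at most $\prod_jW(u_j)$. This gives the second bound in eq. 2.

For mixing pooling, only the second bound needs a new argument. The columns of $\mathcal U_j$ span at most $r_lW(u_j)$ dimensions, so the bound follows if either child has $a(u_j)=W(u_j)$. Otherwise both have $b(u_j)=W(u_j)$. Every element of $\mathcal U$ then has rank at most $W(u_1)W(u_2)$, and $\dim\mathcal U\le r_l$. ∎

For $l\ge1$, let $\mu_l$ be the largest quotient of two consecutive elements of $S_l$.

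**Lemma 8.** *Let $l\ge1$.*

1. *$S_l$ contains 1 and is closed under inversion.*
2. *If $x,y\in S_l$, then $[xy]_{c_{l+1}}\in S_{l+1}$.*
3. *If $x\in S_l$, $x\ge1$ and $0\le i<w$, then $\min(x\hat r_l^{\,i},c_{l+1})\in S_{l+1}$. These elements run from 1 to $\hat r_{l+1}$ with consecutive quotients at most $\mu_l$. Hence $\mu_{l+1}\le\mu_l\le\hat r_1$.*

*Proof.* Mirroring inverts the imbalance. A pattern whose children are $w/2$ copies of $u$ and $w/2$ copies of $\bar u$ has imbalance 1.

For part 2, apply eq. 4 to children of imbalances $x,y,1,\ldots,1$, noting that $x,y\in[1/r_l,r_l]$.

For part 3, take one child of imbalance $x$, take $i$ children of imbalance $\hat r_l$, and let the rest have imbalance 1. For fixed $i$, the products $x\hat r_l^{\,i}$ run from $\hat r_l^{\,i}$ to $\hat r_l^{\,i+1}$ with consecutive quotients at most $\mu_l$. ∎

### A.2 Integral Architectures

*Proof (of claim 1).* For a pattern $u$, put $p(u)=\max(\rho(u),1)$ and $q(u)=\max(1/\rho(u),1)$. Both are integers. We show by induction that some channel space $\mathcal U$ of $u$ satisfies

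$$E\,\mathcal UF=\mathbb R^{p(u)\times q(u)}\otimes I_{W(u)}\tag{5}$$

for suitable matrices $E,F$. This gives $R(u)\ge W(u)$, and lemma 7 gives the reverse inequality. Level 0 is immediate.

Let $u$ have level $l+1$, and put $m=\prod_jW(u_j)$. Take channel spaces of the children as in eq. 5, and apply the Kronecker products of their matrices $E_j$ and $F_j$. Every $P\times Q$ matrix unit is a Kronecker product of $p(u_j)\times q(u_j)$ matrix units. So, after a fixed permutation of rows and columns, one product in eq. 1 can realize any $P\times Q$ matrix unit tensored with $I_m$.

Put $P'=\min(P,r_l)$ and $Q'=\min(Q,r_l)$. By symmetry, assume $P'\ge Q'$. Then $\rho=\rho(u)$ is an integer with $\rho Q'\le P'$ and $\rho\le r_{l+1}$. Keep $\rho Q'$ of the $P$ rows and $Q'$ of the $Q$ columns.

Let $\mathbf e_1,\ldots,\mathbf e_\rho$ be the standard basis of $\mathbb R^\rho$. The matrices $\mathbf e_s\otimes I_{Q'}$ together involve $\rho Q'\le r_l$ matrix units. Assign one product in eq. 1 to each of these units. The corresponding $\rho$ sums span a channel space whose image is $\mathbb R^{\rho\times1}\otimes I_{Q'm}$. By eq. 3, $Q'm=W(u)$. ∎

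### A.3 From One Partition to Almost All

A pattern of level $L\ge K$ splits into $w^{L-K}$ consecutive *blocks* of level $K$. The rest of the network can recover at most a factor $r_K$ of the rank lost in each block.

**Lemma 9.** *Let $s$ have level $K$, and suppose that $t$ of the level-$K$ blocks of $u$ equal $s$. Then*

$$\frac{R(u)}{W(u)}\le\left(r_K\frac{R(s)}{W(s)}\right)^t.$$

*For $w=2$, the inequality also holds with the pair $(R,W)$ replaced by $(R^{\rm mix},W)$ or by $(R,R^{\rm mix})$.*

*Proof.* Form a pruned network $u^\circ$ by replacing each of the $t$ blocks with a dummy block. A dummy block has $a=b=1$, and its channel spaces are the subspaces of $\mathbb R^{1\times1}$. Define $R$, $R^{\rm mix}$ and $W$ for $u^\circ$ by the same recursions. The proof of lemma 7 shows that both ranks are at most $W(u^\circ)$.

Fix channel spaces throughout $u$, and an output matrix $X$. For each of the $t$ blocks, choose a basis of its channel space. It has at most $r_K$ elements, each of rank at most $R(s)$. Expand $X$ in these bases. Up to a permutation of rows and columns, $X$ is a sum of at most $r_K^t$ terms

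$$Y_1\otimes\cdots\otimes Y_t\otimes X^\circ.$$

Here the $Y_i$ are basis elements, and $X^\circ$ is obtained from $X$ by applying the dual functionals to the corresponding factors. Applying these functionals throughout the network preserves the form of eq. 1 and increases no dimension. Hence $X^\circ$ is an output of the pruned network, and

$$R(u)\le(r_KR(s))^t\,R(u^\circ).\tag{6}$$

The same argument proves eq. 6 for $R^{\rm mix}$.

Eq. 2 is monotone, and homogeneous of degree one in each child's pair $(a,b)$. Since $a(s),b(s)\ge W(s)$, we obtain

$$W(u)\ge W(s)^t\,W(u^\circ).$$

Finally, give each of the $t$ blocks a one-dimensional space spanned by a matrix of maximal rank. This shows that

$$R^{\rm mix}(u)\ge R^{\rm mix}(s)^t\,R(u^\circ).$$

Dividing eq. 6, or its version for $R^{\rm mix}$, by these lower bounds proves the three assertions. ∎

*Proof (of claim 4).* Suppose that a pattern $s$ of level $K$ has $\vartheta=r_KR(s)/W(s)<1$. For a uniformly random pattern $u$ of level $L\ge K$, the number $t$ of blocks equal to $s$ is binomial with mean $\nu N$, where $\nu=w^{-K}2^{-w^K}$. By the Chernoff bound, $t\ge\nu N/2$ except with probability at most $e^{-\nu N/8}$. In that event lemma 9 gives $R(u)/W(u)\le\vartheta^{\nu N/2}$. ∎

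This argument applies unchanged to the other two pairs in lemma 9.

### A.4 Upper Bound in the Presence of a Surviving Fraction

The proof of theorem 2 has three steps. Lemma 10 finds a pattern whose imbalance lies just below the dimension bound $c_h$. Lemma 11 introduces a bound on rank that multiplies under Kronecker products. Lemma 12 shows that this bound improves on the min-cut for the pattern found.

**Lemma 10.** *In an architecture of moderate growth with a surviving fraction, some pattern $u$ of some level $h\ge1$ satisfies*

$$c_h-\frac1{c_h}<\frac{a(u)}{b(u)}<c_h.$$

*Proof.* Call a level $h$ *saturated* if $\hat r_h=c_h$. It suffices to find a saturated level $h\ge1$ with

$$\ln\mu_h\le c_h^{-2}.\tag{7}$$

Indeed, the element of $S_h$ preceding $c_h$ is then at least $c_he^{-1/c_h^2}>c_h-1/c_h$. It lies strictly between 1 and $r_h$, so it equals $a(u)/b(u)$ for any pattern $u$ that has this imbalance.

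*Two independent imbalances.* Let $x_0\in S_k$ be a surviving fraction. By lemma 8, $x_0\in S_l$ for all $l\ge k$. Hence the integer $m=\min_{l\ge k}\hat r_l$ exceeds $x_0$. Since $c_l\ge m$ for $l\ge k$, lemma 8 also gives $m\in S_l$ for all large $l$.

Put $T_l=\ln S_l$, $x=\ln x_0$ and $y=\ln m$, so that $0<x<y$. No positive integer power of a non-integer rational is an integer. Therefore $x/y$ is irrational.

*Density near zero.* Put $d=w$ if $r_l\to\infty$, and $d=2$ otherwise. There is $k_1$ such that the following hold for all $l\ge k_1$:

- $T_l$ contains $0$, $\pm x$, $\pm y$ and $\pm(y-x)$.
- If a sum of $d$ elements of $T_l\cap[-y,y]$ lies in $[-y,y]$, then it belongs to $T_{l+1}$.

The first assertion, and the second for $d=2$, follow from lemma 8. For $d=w$, the second follows from eq. 4 as soon as $r_l\ge m^w$.

Define

$$Z_j=\{ix+ny: i,n\in\mathbb Z,\ |i|\le d^j\}\cap[-y,y].$$

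We claim that $Z_j\subseteq T_{k_1+j}$. The first assertion is the case $j=0$, and it covers the element $y$ for every $j$.

Let $z=ix+ny\in Z_{j+1}$ with $z<y$. Write $i=i_1+\cdots+i_d$ with $|i_s|\le d^j$, and let $z_s\in[0,y)$ be congruent to $i_sx$ modulo $y$. Then $\sum_sz_s-z=n'y$ for an integer $0\le n'\le d$. Subtracting $y$ from $n'$ of the numbers $z_s$ expresses $z$ as a sum of $d$ elements of $Z_j$. This proves the claim.

By Dirichlet's theorem, infinitely many reduced fractions $p/q$ satisfy $|x/y-p/q|<q^{-2}$. Fix one, and put $j=\lceil\log_dq\rceil$. Every multiple of $y/q$ is within $y/q$ of a number $ix+ny$ with $0\le i<q$. So the gaps between consecutive elements of $Z_j$ are at most

$$3y/q\le\varepsilon_j:=3y\,d^{1-j}.$$

This holds for infinitely many $j$.

*Density over the whole range.* Suppose that $T_l$ contains $\pm t$ and has gaps at most $\varepsilon_j$ in $[-t,t]$. This is so for $l=k_1+j$ and $t=y$. The sums $z\pm t$, with $z\in T_l\cap[-t,t]$, run from $-2t$ to $2t$ with gaps at most $\varepsilon_j$.

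Apply part 2 of lemma 8. If $2t<\ln c_{l+1}$, then $T_{l+1}$ has the same property with $2t$ in place of $t$, and we repeat. Otherwise the level $h=l+1$ is saturated and $\ln\mu_h\le\varepsilon_j$. Since $t$ doubles at each step and $\ln c_l=O(l)$, the process stops at a level $h=j+O(\log j)$.

*Conclusion.* Suppose that $r_l\to\infty$. Then $d=w$, and

$$c_h^2\ln\mu_h=O\big(w^{2\gamma h-j}\big)\longrightarrow0$$

along these values of $j$. This gives eq. 7.

Suppose instead that $r_l\le C$ for infinitely many $l$. We have shown that infinitely many levels are saturated, and the monotonicity of $\mu_l$ shows that $\mu_l\to1$. At an unsaturated level, $\hat r_l=\hat r_{l-1}^{\,w}>\hat r_{l-1}$. So whenever $r_l\le C$, the last saturated level $h\le l$ has $c_h=\hat r_h\le C$. There are therefore arbitrarily high saturated levels with $c_h\le C$, and eq. 7 holds for one of them. ∎

Say that a space of matrices $\mathcal U$ is **$\tau$-covered** if $\mathcal U\subseteq E\,\mathcal U'F$ for some matrices $E,F$ and a space $\mathcal U'$ with the following property. There are positive row weights $f_i$ and column weights $g_j$ such that

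$$\sum_if_i\le\tau,\qquad\sum_jg_j\le\tau,$$

and $f_ig_j\ge1$ whenever some matrix in $\mathcal U'$ has a nonzero $(i,j)$ entry. Rescaling $f$ and $g$ by reciprocal factors shows that the two sum conditions may be replaced by $(\sum_if_i)(\sum_jg_j)\le\tau^2$. Being $\tau$-covered passes to subspaces and to transposes.

**Lemma 11.**

1. *Every matrix in a $\tau$-covered space has rank at most $2\tau$.*
2. *The tensor product of a $\tau_1$-covered space and a $\tau_2$-covered space is $\tau_1\tau_2$-covered.*
3. *Every space $\mathcal U\subseteq\mathbb R^{a\times b}$ is $\sqrt{ab}$-covered.*
4. *Suppose that all matrices in $\mathcal U\subseteq\mathbb R^{a\times b}$ map a fixed subspace of dimension $\beta$ into a fixed subspace of dimension $\alpha$, where $0<\alpha/a<\beta/b<1$. Then $\mathcal U$ is $\tau$-covered with*

$$\tau=\sqrt{\alpha\beta}+\sqrt{(a-\alpha)(b-\beta)}<\sqrt{ab}.$$

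*Proof.* Every nonzero entry of a matrix in $\mathcal U'$ lies in a row or a column of weight at least 1. There are at most $\tau$ such rows and at most $\tau$ such columns, which proves part 1. For part 2, multiply the weights. For part 3, take all weights equal to 1.

For part 4, choose bases adapted to the two subspaces and put

$$z=\sqrt{\frac{\beta(a-\alpha)}{\alpha(b-\beta)}}>1.$$

Give weight $z$ to the $\alpha$ distinguished rows, weight $1/z$ to the $\beta$ distinguished columns, and weight 1 to all others. A nonzero entry in a distinguished column lies in a distinguished row, so $f_ig_j\ge1$ at every nonzero entry. Also

$$(a-\alpha+\alpha z)(b-\beta+\beta/z)=\tau^2.$$

The inequality $\tau<\sqrt{ab}$ is Cauchy–Schwarz, and is strict because $\alpha/a\ne\beta/b$. ∎

**Lemma 12.** *Let $a,b,c$ be positive integers with $c\ge2$ and $c-1/c<a/b<c$. There is $\kappa<1$ such that every space $\mathcal U\subseteq\mathbb R^{a\times b}$ of dimension at most $c$ is $\kappa\sqrt{ab}$-covered.*

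*Proof.* Let $X_1,\ldots,X_c$ span $\mathcal U$. Since $cb>a$, there are $v_1,\ldots,v_c\in\mathbb R^b$, not all zero, with $\sum_iX_iv_i=0$. Let $V$ be their span and let $\beta=\dim V$, so $1\le\beta\le c$.

The map $(z_1,\ldots,z_c)\mapsto\sum_iX_iz_i$ on $V^c$ has a nonzero kernel. Hence all of $\mathcal U$ maps $V$ into a subspace of dimension at most

$$\alpha:=c\beta-1\le(c-1/c)\beta<\frac ab\,\beta.$$

We have $\alpha\ge1$. We also have $\beta<b$, since $\beta=b$ would give $cb-1<a<cb$. Thus $0<\alpha/a<\beta/b<1$, and part 4 of lemma 11 applies. There are finitely many possible values of $\beta$, so one $\kappa<1$ serves for all $\mathcal U$. ∎

*Proof (of theorem 2).* Take $u$ of level $h$ from lemma 10, and write $a=a(u)$ and $b=b(u)$. By lemmas 7 and 12, there is $\kappa<1$ such that every channel space of $u$ is $\kappa\sqrt{ab}$-covered. By transposition, the same holds for $\bar u$.

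Let $z$ be a pattern of level $h$ with imbalance 1, so that $a(z)=b(z)=W(z)$. Its channel spaces are $W(z)$-covered. Put $v=u\,\bar u\,z^{w-2}$. For this pattern $P=Q=a/b<r_h$, and $W(u)=W(\bar u)=b$. Eq. 3 gives

$$a(v)=b(v)=ab\,W(z)^{w-2}.$$

By lemma 11, every channel space of $v$ is $\kappa^2W(v)$-covered.

Let $n=w^j$, and let $s=v^n$, a pattern of level $K=h+1+j$. Above the copies of $v$ we have $P=Q=1$, so $W(s)=W(v)^n$. Every channel space of $s$ lies in a tensor product of $n$ channel spaces of $v$. Lemma 11 gives

$$R(s)\le2\kappa^{2n}\,W(s).$$

By moderate growth, $2r_K\kappa^{2n}<1$ for large $j$. Claim 4 now shows that the architecture is exponentially deficient. For $w=2$, each step holds equally for mixing pooling. ∎

### A.5 The Classification

*Proof (of theorem 3).* By claim 1 and theorem 2, it suffices to find a surviving fraction in every non-integral architecture that satisfies (a) or (b).

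Assume (a). It says that $r_l\ge\hat r_1$ for all $l$. Let $x>1$ be a non-integer in $S_l$, where necessarily $l\ge1$. Then $x$ is a product of quotients of consecutive elements of $S_l$, so one of these quotients is not an integer. By lemma 8, this quotient is less than $\hat r_1$ and belongs to $S_{l+1}$. It therefore survives.

Assume (b). Here $S_1=\{1,\hat r_1^{\pm1}\}$ and $\hat r_1\le4$. Let $l\ge2$ be the first level containing a non-integer $x>1$. Part 3 of lemma 8, applied to $S_{l-1}$, gives integers $\sigma,\sigma'\in S_l$ with $\sigma<x<\sigma'\le4\sigma$. Since $x\ne2\sigma$, one of $x/\sigma$ and $\sigma'/x$ lies strictly between 1 and 2. It belongs to $S_{l+1}$, and it survives because all channel numbers are at least 2. ∎

*Proof (of corollary 5).* Every row of the table satisfies (a). So we must show that its condition is equivalent to integrality.

*Necessity in rows 1 and 2.* Assume integrality, and let $p$ be the least integer greater than 1 in $\bigcup_{l\ge1}S_l$. By (a) and lemma 8, an imbalance in $[1,\hat r_1]$ at a level $l\ge1$ occurs at every later level. This applies to $p$. It also applies to each quotient $q$ of consecutive elements of $S_l$, since $q\in S_{l+1}$ and $q\le\hat r_1$.

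Starting from a level that contains both $p$ and $q$, divide $q$ repeatedly by $p$, using one level for each division. We reach an imbalance in $[1,p)$, which must be 1. So every such $q$ is a power of $p$, and $S_l\subseteq p^{\mathbb Z}$ for all $l\ge1$. In particular, $\hat r_1,\hat r_2,\ldots$ are powers of $p$.

In row 2, the pattern $A^{w-1}B$ has imbalance $\min(\hat r_0^{\,w-1},r_0)/\hat r_0$. This equals either $\hat r_0^{\,w-2}$ or $\hat r_1/\hat r_0$. In both cases a positive power of $\hat r_0$ is a power of $p$. By unique factorization, $\hat r_0$ and $p$ are powers of one integer.

*Sufficiency in rows 1 and 2.* For $w=2$, we have

$$S_1=\{1,\hat r_1^{\pm1}\},\qquad S_{l+1}=\{[xy]_{\hat r_{l+1}}:x,y\in S_l\}.$$

For nondecreasing channel numbers, $S_0=\{\hat r_0^{\pm1}\}$ and eq. 4 reads

$$\rho(u)=\frac{\min(P,\hat r_{l+1})}{\min(Q,\hat r_{l+1})}.$$

In either case, if the listed effective channel numbers are powers of $p$, induction gives $S_l\subseteq p^{\mathbb Z}$ for $l\ge1$. Hence the architecture is integral.

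*The remaining assertions.* For constant width, $\hat r_l=\min(M^{w^l},r)$, so rows 3 and 4 follow from rows 1 and 2. If $M\ge r_0\ge r_1\ge\cdots$, then eq. 4 gives $S_l\subseteq\{1,r_l^{\pm1}\}$ by induction, and claim 1 applies. ∎

*The need for a growth condition.* Take $w=M=r_0=2$ and $r_l=3^{2^{l-1}}$ for $l\ge1$. Then $S_2=\{1,2^{\pm1},3^{\pm1}\}$, and $3/2\in S_3$ is a surviving fraction.

Levels 0, 1 and 2 are integral, so the construction of eq. 5 applies to them. At level 2 it gives spaces of dimension at most 3. Every later layer is wide enough to retain the full tensor product of these spaces. For a pattern $u$ with level-2 blocks $u_j$, this product contains a matrix of rank at least

$$\min\Big(\prod_jp(u_j),\prod_jq(u_j)\Big)\prod_jW(u_j)=\min\Big(\prod_ja(u_j),\prod_jb(u_j)\Big)\ge W(u).$$

The architecture is therefore exact.

### A.6 Separating the Two Pooling Schemes

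The lower bound for mixing pooling rests on one explicit matrix. Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ and $\mathbf f_0,\mathbf f_1$ be the standard bases of $\mathbb R^3$ and $\mathbb R^2$. Put

$$y=\mathbf e_0\otimes\mathbf f_0+\mathbf e_1\otimes\mathbf f_1,$$

and let $Y$ be a $6\times5$ matrix with image $y^\perp$.

**Lemma 13.** *There are $3\times3$ matrices $C_k,C'_k$, for $k=1,2,3$, such that the $30\times30$ matrix*

$$H=\sum_{k=1}^3\big((C_k\otimes I_2)Y\big)\otimes\big(Y^\top(C'_k\otimes I_2)\big)$$

*is invertible.*

*Proof.* Let $\Lambda=\operatorname{diag}(0,1,2)$ and $\Pi\mathbf e_i=\mathbf e_{i+1}$, with indices modulo 3. Choose the three pairs so that

$$G:=\sum_kC_k\otimes C'_k=\Lambda\otimes I+I\otimes\Lambda-\Pi\otimes\Pi^{-1}.$$

For each residue $\sigma$, the matrix $G$ preserves the span of the three vectors $h_i=\mathbf e_i\otimes\mathbf e_{\sigma-i}$. It acts there by $Gh_i=d_ih_i-h_{i+1}$, with the following values.

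| $\sigma$ | $(d_0,d_1,d_2)$ | $D=d_0d_1d_2-1$ |
|---|---|---|
| 0 | $(0,3,3)$ | $-1$ |
| 1 | $(1,1,4)$ | $3$ |
| 2 | $(2,2,2)$ | $7$ |

So $G$ is invertible, with

$$G^{-1}h_i=(d_{i+1}d_{i+2}\,h_i+d_{i+2}\,h_{i+1}+h_{i+2})/D.\tag{8}$$

Let $\hat G$ act on $\mathbb R^3\otimes\mathbb R^2\otimes\mathbb R^3\otimes\mathbb R^2$ as $G$ on the first and third factors. Then

$$H=(I_6\otimes Y^\top)\,\hat G\,(Y\otimes I_6).$$

Suppose that $H\xi=0$. The kernel of $Y^\top$ is spanned by $y$, so $\hat G(Y\otimes I_6)\xi=x\otimes y$ for some $x\in\mathbb R^3\otimes\mathbb R^2$. Since $y^\top Y=0$, it follows that $(y^\top\otimes I_6)\hat G^{-1}(x\otimes y)=0$. In coordinates,

$$\sum_{s=0}^1\sum_{i=0}^2(G^{-1})_{(s,j),(i,t)}\,x_{i,s}=0\qquad(j\in\{0,1,2\},\ t\in\{0,1\}).$$

A coefficient vanishes unless $s-i\equiv t-j\pmod 3$. Denote this common residue by $\eta$. The system splits into three $2\times2$ systems, with rows indexed by $t$ and columns by $s$. The $(t,s)$ entry is the coefficient of $h_s$ in $G^{-1}h_{s-\eta}$, taken for $\sigma=s+t-\eta$. By eq. 8, the matrices for $\eta=0,1,2$ are

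$$
\begin{pmatrix}-9&4/3\\4/3&4/7\end{pmatrix},\qquad
\begin{pmatrix}2/7&-3\\-3&4/3\end{pmatrix},\qquad
\begin{pmatrix}1/3&1/7\\1/7&-1\end{pmatrix}.
$$

All three have negative determinant. Hence $x=0$, and so $\xi=0$. ∎

*Proof (of theorem 6).* Put $u=A^8\,A^3B^5$, so that $v=u\bar u$. Eq. 2 gives the following values.

| Pattern | $A^3B$ | $B^4$ | $A^3B^5$ | $A^8$ | $u$ | $v$ |
|---|---|---|---|---|---|---|
| $(a,b)$ | $(8,2)$ | $(1,10)$ | $(8,20)$ | $(10,1)$ | $(24,20)$ | $(480,480)$ |

By eq. 3, $W(v^n)=480^n$.

*Mixing pooling.* We work up to changes of row and column bases, and omit zero rows and columns. The pattern $A^3B$ has the channel space $\mathbb R^{4\times1}\otimes I_2$, and $B^4$ has the channel space $\mathbb R^{1\times10}$. So any three elements of $\mathbb R^{4\times10}\otimes I_2$ span a channel space of $A^3B^5$.

Write $Y=\sum_j\mathbf e_j\otimes Y_j$, where each $Y_j$ is $2\times5$, and choose the three elements $Y_j\otimes I_4$. The pattern $A^8$ has the channel space $\mathbb R^{3\times1}$. Since

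$$(C_k\otimes I_2)Y=\sum_{i,j}(C_k)_{ij}\,\mathbf e_i\otimes Y_j,$$

the three matrices $\big((C_k\otimes I_2)Y\big)\otimes I_4$ span a channel space of $u$. By transposition, the matrices $\big(Y^\top(C'_k\otimes I_2)\big)\otimes I_4$ span one of $\bar u$.

Thus $v$ realizes $H\otimes I_{16}$, which has rank 480 by lemma 13. Kronecker powers give $R^{\rm mix}(v^n)\ge480^n$, and lemma 7 gives equality.

*Same-channel pooling.* A channel space of $u$ lies in the span of three products $x_i\otimes X_i$. Here $x_i$ is a column vector, and the $X_i$ lie in one channel space of $A^3B^5$. By lemma 7, it suffices to cover

$$\operatorname{span}\{\mathbf e_i\otimes X_i:i=0,1,2\}\subseteq\mathbb R^{24\times20}$$

for arbitrary $8\times20$ matrices $X_i$.

The triples of row vectors $(\varphi_0,\varphi_1,\varphi_2)$ with $\sum_i\varphi_iX_i=0$ form a space of dimension at least $24-20=4$. Choose a four-dimensional subspace of it. For each $i$, choose a four-dimensional space $K_i\subseteq\mathbb R^{1\times8}$ containing the $i$-th projection of that subspace.

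The linear forms $\varphi X_i$, with $\varphi\in K_i$ and $i=0,1,2$, span at most $12-4=8$ dimensions. They therefore vanish on a subspace $V\subseteq\mathbb R^{20}$ of dimension 12. Each $\mathbf e_i\otimes X_i$ maps $V$ into $\bigoplus_j\mathbf e_j\otimes K_j^\perp$, which also has dimension 12.

Part 4 of lemma 11, with $\alpha=\beta=12$, shows that every channel space of $u$ is $(12+\sqrt{96})$-covered. The same holds for $\bar u$. By parts 1 and 2,

$$R(v^n)\le2\,(12+\sqrt{96})^{2n}=2\,(240+96\sqrt6)^n.$$

*Almost all partitions.* Take $s=v^n$ with $n$ so large that $6\,(476/480)^n<1$. The level $K$ of $s$ has $r_K=3$, so $r_KR(s)/R^{\rm mix}(s)<1$. The proof of claim 4, applied to the pair $(R,R^{\rm mix})$ of lemma 9, gives the last assertion. ∎
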